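# A SHORT PROOF OF THE POWER GUARANTEE FOR DISTRIBUTION-LEVEL CONFORMAL SCREENING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Conformal screening tests a generator of synthetic data by ranking the Gaussian-smoothed Kullback–Leibler (KL) score of $n$ real observations among $m$ simulated scores, all computed against $N$ synthetic reference observations. The main theorem of Anonymous (2027) bounds the Type II error of this test by two exponential terms. It yields consistency beyond the separation scale $r_{n,N}^{-1/2}+m^{-1/2}$, where $r_{n,N}=nN/(n+N)$. We give a short proof of the full theorem. If one simulated score is at least the real score, the Hellinger triangle inequality forces three sampling errors to account for the whole distance between the populations. One application of McDiarmid's inequality bounds the probability of this event, and Markov's inequality passes from one simulated score to the rank. The argument needs no bias expansion, uniform density-ratio bound, or quantile estimate. It also shows that the theorem's assumption on the score density can be deleted, as can its $m^{-1/2}$ term.

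## 1 INTRODUCTION

Synthetic responses from a language model are useful for inference only if their distribution is close to that of the population under study. Anonymous (2027) proposed conformal screening to discard prompts that fail this requirement, and gave two guarantees. Finite-sample validity (their Theorem 1) is an instance of the classical randomized-rank argument (Vovk et al., 2005). The power guarantee (their Theorem 3) carries the analytic work and is the subject of this paper.

The existing proof estimates the score and the cutoff separately. It bounds the smoothed density ratios (their Proposition 9), derives concentration of the divergence from a Lipschitz estimate (Lemma 5), controls the bias by a second-order expansion (Lemma 6), and proves concentration of an empirical quantile (Theorem 8). Two of these steps come with restrictions. The ratio bounds hold on a compact set, whereas the score is an integral over $\mathbb R^d$, a difficulty acknowledged in their Appendix D.1. The quantile bound is proved only for sufficiently small deviations. Sreekumar & Kato (2025) obtain a deviation inequality for the smoothed KL estimator on all of $\mathbb R^d$, for equal sample sizes, using a variational formula, covering entropy, and concentration of empirical-process suprema.

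A rank test, however, depends only on the order of the scores. Hoeffding (1952) controlled randomization cutoffs through a first moment. Dobriban (2022), whose strategy is closest to ours, proves consistency for subadditive statistics by reducing to a single resample. Kim & Schrab (2023, Appendix C.2) give general conditions for consistency with a fixed number of resamples.

To apply this strategy to the KL score, which has no triangle inequality, we place its square root between the Hellinger distance and a weighted $L^2$ distance. The ingredients are familiar. The ordering of the Hellinger, KL and $\chi^2$ divergences is classical (Tsybakov, 2009, Section 2.4). Lower bounds on the denominator of $\chi^2$ are standard for Gaussian mixtures (Doss et al., 2023), as is the variance computation for a smoothed empirical measure (Goldfeld et al., 2020). Gretton et al. (2012) control a Hilbert norm by its mean and bounded differences, as we do. Strong upper bounds on KL in terms of Hellinger distance are known (Wong & Shen, 1995; Jia et al., 2023; Lee & Ma, 2026), but a crude bound from Cauchy–Schwarz suffices here. Our contribution is the combination, which gives the following.

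- **An elementary proof.** We prove the power theorem for the untruncated score and every admissible deviation parameter. The constants are explicit and uniform over both distributions, so local alternatives are covered.
- **Fewer assumptions and a stronger bound.** Bounded support is the only regularity condition. The error term involving $m$ disappears as soon as the conformal cutoff is finite.

## 2 PRELIMINARIES

**Notations.** Let $|\cdot|$ be the Euclidean norm and $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2I_d)$, with $\sigma>0$ fixed. All integrals are over $\mathbb R^d$. We write $x_+=\max(x,0)$ and $r=r_{n,N}$, so that $1/r=1/n+1/N$. For positive probability densities $u$ and $v$, put
$$D(u\|v)=\int u\log\frac uv,\qquad H(u,v)=\Big(\int(\sqrt u-\sqrt v)^2\Big)^{1/2}.$$
The Hellinger distance $H$ is an $L^2$ distance between square roots, so it satisfies the triangle inequality.

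We use one concentration inequality (McDiarmid, 1989). Suppose that $W$ is a measurable function of finitely many independent variables, and that changing the $i$th variable changes $W$ by at most $a_i$. Then
$$\mathbb P(W\ge \mathbb EW+t)\le\exp\Big(-2t^2\Big/\sum_i a_i^2\Big),\qquad t\ge0.\tag{1}$$

## 3 DISTRIBUTION-LEVEL CONFORMAL SCREENING FRAMEWORK

We recall the procedure of Anonymous (2027). Each candidate prompt mixture $\theta$ is tested separately, so we fix one and omit it from the notation. Let $P_s$ be its synthetic distribution and $P_t$ the target distribution. The null hypothesis is $H_0:P_t=P_s$.

The data are a target sample of size $n$ from $P_t$, a reference sample $\mathcal Z_s$ of size $N$ from $P_s$, and $m$ calibration batches of size $n$ from $P_s$. All observations are independent. Convolving the respective empirical measures with $\varphi_\sigma$ gives densities $\hat p_t$, $\hat p_s$ and $\hat p_1,\dots,\hat p_m$. With $p_t=P_t*\varphi_\sigma$ and $p_s=P_s*\varphi_\sigma$, the target, calibration and population scores are
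$$S_t=D(\hat p_t\|\hat p_s),\qquad S_i=D(\hat p_i\|\hat p_s),\qquad S_t^*=D(p_t\|p_s).$$

Fix $\alpha\in(0,1)$ and draw an independent $\tau\sim\mathrm{Unif}(0,1)$. The candidate is retained if $Q<1-\alpha$, where
$$Q=\frac{\sum_{i=1}^m\mathbf 1\{S_i<S_t\}+\tau\big(1+\sum_{i=1}^m\mathbf 1\{S_i=S_t\}\big)}{m+1}.$$

The associated score-threshold test uses the ordered calibration scores $S_{(1)}\le\dots\le S_{(m)}$, with $S_{(m+1)}=\infty$. It rejects when $S_t$ exceeds
$$\hat q_{1-\alpha,m}=S_{(j)},\qquad j=\lceil(m+1)(1-\alpha)\rceil.$$

## 4 THEORETICAL GUARANTEES

Section 4.1 records the validity guarantee for completeness. Section 4.2 states the power theorem and the stronger bound from which we derive it.

### 4.1 POINTWISE FINITE-SAMPLE VALIDITY

**Theorem 1** (Anonymous, 2027, Theorem 1). *Under $H_0$, the conditional law of $Q$ given $\mathcal Z_s$ is $\mathrm{Unif}(0,1)$.*

Appendix A.2 gives the standard proof, for which we claim no novelty.

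### 4.2 ASYMPTOTIC SCREENING POWER

Let $q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $S_1$ given $\mathcal Z_s$, and denote the Type II error by
$$\beta=\mathbb P(S_t\le\hat q_{1-\alpha,m}).$$

**Assumption 1.** *Both $P_t$ and $P_s$ are supported in the ball $\{|z|\le R\}$, for a fixed $R<\infty$.*

This follows from Assumption 1 of the source. The original theorem also requires nested supports, a limit for $N/(n+N)$, and a conditional score density bounded below at $q_{1-\alpha}$. We use none of these. Our constants are expressed through
$$B^2=e^{R^2/(2\sigma^2)}\int\varphi_\sigma(x)\,e^{3R|x|/\sigma^2}\,dx<\infty,\qquad A=\frac{2e^4}{\alpha}.$$

**Theorem 2** (Consistency of the screening test; Anonymous, 2027, Theorem 3). *Under Assumption 1, take any $c_1>0$ and set*
$$c_2=\frac1{16B^4\log_2A},\qquad c_q=\frac{\alpha\log2}{B^4}.$$
*For all $n,N,m\ge1$ and every $\varepsilon>0$ such that*
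$$\Delta:=S_t^*-q_{1-\alpha}-\varepsilon-c_1r^{-1}>0,$$
*we have*
$$\beta\le2\exp(-c_qm\varepsilon^2)+2\exp(-c_2r\Delta^2).\tag{2}$$
*As $n,N,m\to\infty$, the power therefore tends to one if $m\varepsilon^2\to\infty$ and $r\Delta^2\to\infty$. It also tends to one if $S_t^*-q_{1-\alpha}\gg r^{-1/2}+m^{-1/2}$. The distributions may vary along the sequence.*

The theorem follows from a bound that involves neither $q_{1-\alpha}$ nor $\varepsilon$.

**Proposition 3.** *Under Assumption 1, if $\alpha(m+1)\ge1$, then*
$$\beta\le A\exp\Big(-\frac{rH(p_t,p_s)^2}{4B^2}\Big)\le A\exp\Big(-\frac{r(S_t^*)^2}{16B^4}\Big).\tag{3}$$

The condition on $m$ says exactly that $\hat q_{1-\alpha,m}$ is finite. The proof uses one deterministic comparison, given in Appendix A.1. Appendix A.3 proves the proposition and deduces the theorem.

**Remark 1 (Other rejection rules).** If $S_t>S_{(j)}$, then $Q\ge j/(m+1)\ge1-\alpha$. Hence, as the source observes, the randomized rule retains the candidate with probability at most $\beta$. The bounds also cover the unadjusted empirical quantile $S_{(\lceil m(1-\alpha)\rceil)}$, which is at most $S_{(j)}$.

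**Remark 2 (The reference sample).** As in the original inequality and its proof, $\beta$ is a probability over all the samples. The right side of (2) depends on $\mathcal Z_s$ through $q_{1-\alpha}$. We prove (2) for every realization with $\Delta>0$, and $\varepsilon$ may depend on that realization. The limit conditions may be read almost surely or in probability.

A conditional bound follows by Markov's inequality: $\mathbb P(S_t\le\hat q_{1-\alpha,m}\mid\mathcal Z_s)\le\sqrt\beta$ outside a set of reference samples of probability at most $\sqrt\beta$. Such an exceptional set is unavoidable. If $P_t=\delta_1$ and $P_s$ is uniform on $\{-1,1\}$, then all reference points equal $1$ with probability $2^{-N}$. In that case $S_t=0$ and the conditional error is one.

Combining Proposition 3 with a recent comparison inequality improves the separation scale further. This consequence plays no part in the proof of Theorem 2.

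**Corollary 4.** *Under the conditions of Proposition 3,*
$$\beta\le A\exp\Big(-\frac{rS_t^*}{8B^2(R^2/\sigma^2+2)}\Big).$$
*Thus $S_t^*\gg1/n+1/N$ suffices for consistency, even with $m$ fixed.*

The derivation is in Appendix A.4.

## 5 CONCLUSION

The power of conformal screening can be established by comparing the target score with a single calibration score. This replaces the separate analyses of the divergence estimator and the empirical quantile by a triangle inequality and a count. It also shows that the sufficient separation rate does not depend on $m$ once $m\ge1/\alpha-1$. The constants are not optimized and grow quickly with $R/\sigma$. The argument does not recover the source's auxiliary results on the bias and limit law of the estimator, which the power theorem does not need.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

## A SUPPLEMENTARY THEORETICAL ANALYSIS

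### A.1 Comparison of Smoothed Divergences

For $|z|\le R$, expanding $|x-z|^2$ gives
$$w(x):=\varphi_\sigma(x)\,e^{-R|x|/\sigma^2-R^2/(2\sigma^2)}\ \le\ \varphi_\sigma(x-z)\ \le\ \varphi_\sigma(x)\,e^{R|x|/\sigma^2}=:\bar w(x).\tag{4}$$
Averaging over $z$ shows that, under Assumption 1, every population or empirical density of Section 3 lies between $w$ and $\bar w$. Define the norm
$$\|f\|=\Big(\int\frac{f^2}{w}\Big)^{1/2}.$$
The constant $B$ of Section 4.2 is exactly $\|\bar w\|$.

**Lemma 5.** *If $u$ and $v$ are probability densities lying between $w$ and $\bar w$, then*
$$\frac{D(u\|v)}{2B}\le H(u,v)\le\sqrt{D(u\|v)}\le\|u-v\|\le B.$$

**Proof of Lemma 5:** For $s>0$,
$$2(1-1/s)\le2\log s\le2(s-1)\le s^2-1.$$
Put $s=\sqrt{u/v}$, multiply by $u$, and integrate. All terms are integrable because the outer two are, since $\int u^2/v\le B^2$. Using $\int u=\int v=1$, we obtain
$$H(u,v)^2\ \le\ D(u\|v)\ \le\ 2\int\frac u{\sqrt v}\,(\sqrt u-\sqrt v)\ \le\ \int\frac{(u-v)^2}{v}.$$
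The third expression is at most $2B\,H(u,v)$ by Cauchy–Schwarz. The fourth is at most $\|u-v\|^2\le B^2$, because $v\ge w$ and $|u-v|\le\bar w$. □

### A.2 Proof of Pointwise Finite-Sample Validity

**Proof of Theorem 1:** Write $S_0=S_t$. Under $H_0$, the scores $S_0,\dots,S_m$ are i.i.d. given $\mathcal Z_s$. Let $\ell_i$ count those smaller than $S_i$, and let $b_i$ count those equal to it, including itself. Then $(m+1)Q=\ell_0+\tau b_0$.

Given the data, $\ell_i+\tau b_i$ has density $b_i^{-1}\mathbf 1_{[\ell_i,\ell_i+b_i)}$. The distinct intervals here partition $[0,m+1)$, and an interval of length $b$ occurs for exactly $b$ indices. The $m+1$ densities therefore sum to $\mathbf 1_{[0,m+1)}$. By symmetry they have the same expectation given $\mathcal Z_s$, which must be the uniform density on $[0,m+1)$. □

### A.3 Proof of Asymptotic Screening Power

**Proof of Proposition 3:** Write $h=H(p_t,p_s)$.

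*Step 1: one comparison.* On the event $\{S_t\le S_1\}$, Lemma 5 gives
$$H(\hat p_t,\hat p_s)\le\sqrt{S_t}\le\sqrt{S_1}\le\|\hat p_1-\hat p_s\|\le\|\hat p_1-p_s\|+\|\hat p_s-p_s\|.$$
Now apply the triangle inequality for $H$ along $p_t,\hat p_t,\hat p_s,p_s$, and bound the two end terms by Lemma 5. On the same event,
$$h\le W:=\|\hat p_t-p_t\|+\|\hat p_1-p_s\|+2\|\hat p_s-p_s\|.$$

*Step 2: one tail bound.* By (4), $\hat p_t(x)$ is an average of $n$ independent variables in $[0,\bar w(x)]$ with mean $p_t(x)$. Hence
$$\mathbb E\|\hat p_t-p_t\|^2=\int\frac{\operatorname{Var}\hat p_t(x)}{w(x)}\,dx\le\frac{B^2}n.$$
The same calculation applies to $\hat p_1$ and $\hat p_s$, so
$$(\mathbb EW)^2\le4B^2\big(n^{-1/2}+N^{-1/2}\big)^2\le\frac{8B^2}r.$$

Changing one of the $2n$ observations in the target sample or first calibration batch changes $W$ by at most $B/n$. Changing one reference observation changes it by at most $2B/N$. The squares of these bounds sum to $2B^2/n+4B^2/N\le4B^2/r$. By (1) and the inequality $(h-a)_+^2\ge h^2/2-a^2$ for $a\ge0$,
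$$\mathbb P(S_t\le S_1)\le\mathbb P(W\ge h)\le\exp\Big(-\frac{r(h-\mathbb EW)_+^2}{2B^2}\Big)\le\exp\Big(4-\frac{rh^2}{4B^2}\Big).$$

*Step 3: counting.* If $S_t\le S_{(j)}$, then at least $k=m+1-j=\lfloor\alpha(m+1)\rfloor$ indices $i$ satisfy $S_t\le S_i$. Since $\alpha(m+1)\ge1$, we have $k\ge\alpha(m+1)/2$. The pairs $(S_t,S_i)$ have a common law, so Markov's inequality gives
$$\beta\le\frac mk\,\mathbb P(S_t\le S_1)\le\frac{2e^4}\alpha\exp\Big(-\frac{rh^2}{4B^2}\Big).$$
This is the first bound in (3). The second follows from $h\ge S_t^*/(2B)$, which is part of Lemma 5. □

**Proof of Theorem 2:** Scores are nonnegative, so $q_{1-\alpha}\ge0$ for every reference sample. Thus $\Delta>0$ implies that both $\Delta$ and $\varepsilon$ lie in $(0,S_t^*)$.

If $\alpha(m+1)<1$, then $m<1/\alpha$. Also $\varepsilon<S_t^*\le B^2$ by Lemma 5. Hence $c_qm\varepsilon^2\le\log2$, and the first term of (2) is at least one.

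If $\alpha(m+1)\ge1$, put $\gamma=1/\log_2A\in(0,1)$, so that $A^\gamma=2$. Since $\beta\le1$, Proposition 3 gives
$$\beta\le\beta^\gamma\le2\exp\big(-c_2r(S_t^*)^2\big)\le2\exp(-c_2r\Delta^2).$$
This proves (2) in both cases.

Finally, $S_t^*\ge S_t^*-q_{1-\alpha}\ge\Delta$. Either limit condition in the theorem therefore forces the deterministic sequence $r(S_t^*)^2$ to tend to infinity. As $\alpha(m+1)\ge1$ eventually, (3) gives $\beta\to0$. □

### A.4 Proof of the Improved Separation Scale

**Proof of Corollary 4:** Theorem 1 of Lee & Ma (2026) states that if $u$ and $v$ are convolutions of $\mathcal N(0,I_d)$ with probability measures supported in $\{|z|\le M\}$, then
$$D(u\|v)+D(v\|u)\le(2M^2+4)\,H(u,v)^2.$$
Both $D$ and $H$ are invariant under the rescaling $x\mapsto x/\sigma$. Hence $S_t^*\le2(R^2/\sigma^2+2)\,H(p_t,p_s)^2$, and substitution in the first bound of (3) proves the claim. □

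The earlier Theorem 1 of Jia et al. (2023) states that $D(u\|v)\le5154\max(M^2,d)\,H(u,v)^2$ for such mixtures when $M\ge2$. It gives the same separation scale with a different constant.
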